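\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eb}{\overline{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\act}{\mathsf{a}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE\bf Gain-Independent Transmission Intervals and Optimal Co-design for Box-Quantized Networked Control Systems Under State-dependent Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the networked control system of Hu and Tamba. A disturbance-free nonlinear plant is controlled through an exact model copy, a quantizer whose box contains the state, and a state-dependent Markov channel. Their bound on the maximum allowable transmission interval (MATI) depends on an error growth rate $L$ and a gain $\zeta$, and it vanishes as $\zeta$ grows. Under the same Lyapunov assumption, this paper shows that the gain is irrelevant. For a stationary policy, almost sure asymptotic stability holds whenever the interval is smaller than the mean logarithmic error contraction divided by $L$. When the channel has a unique invariant law, this threshold exceeds the earlier bound by a factor greater than $1+\zeta/L$. Under growth conditions on the Lyapunov functions, which cannot simply be dropped, a spectral radius gives the threshold for every moment. Both thresholds are exact in the worst case over all plants, controllers and box quantizers with the given constants. For communicating channel models with any number of rates, the least average cost of guaranteeing stability is the value of one linear program. A single history-dependent policy attains this value and, under the growth conditions, stabilizes every moment that any policy can guarantee.
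\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The data rate of a wireless link in a factory depends on the transmission power and on the position of nearby vehicles and machines. Both can be controlled at a price. The designer of a networked control system (NCS) therefore needs to know how rarely the plant may be sampled, and how cheaply the link can be kept good enough for stability.

Hu and Tamba \cite{hu} posed these questions for a nonlinear plant with a dynamic quantizer and a \emph{state-dependent Markov channel} (SD-MC). Their main theorem bounds the \emph{maximum allowable transmission interval} (MATI) by the Riccati formula of Carnevale, Teel and Ne\v{s}i\'c \cite{ctn}, evaluated at a matrix norm of the channel. This bound then becomes a polynomial constraint in the joint design of power and vehicle policies.

The Riccati formula protects against a loop in which the error excites the plant and the plant amplifies the error. In the architecture of \cite{hu}, however, the error lies in a box whose size evolves independently of the plant. This paper shows that the Lyapunov assumption of \cite{hu} already controls that box, and determines exactly which intervals the assumption guarantees.

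\subsection{Related Work}
Two lines of work are relevant: (i) emulation-based MATI bounds and (ii) control with limited data rates.

The first line includes the deterministic bounds of \cite{nt,ctn}, their extension to quantized systems \cite{nl}, and conditions on average intervals \cite{heijmans}. Random channels and power control are treated in \cite{tabbara,maass}, and state-dependent fading in \cite{huwang,hu}. These bounds deteriorate with the gain from the error to the plant. Proposition~\ref{prop:compare} shows that this is unavoidable for any criterion that uses only the Lyapunov inequalities. The almost sure threshold obtained here exceeds every such criterion by a factor of at least $1+\zeta/L$. It applies to the quantized architecture of \cite{hu}, not to general NCSs.

In the second line, Liberzon and Hespanha \cite{lh} combined a shrinking box with input-to-state stability (ISS) with respect to measurement errors, and discussed relaxations of ISS. The view of the loop as a cascade comes from this literature. De Persis and Isidori \cite{dpi} dispensed with ISS on a reliable channel, and \cite{shi} considers denial-of-service attacks. The closest almost sure result known to me is that of Sailer and Wirth \cite{sw}. They stabilize ISS loops over Markovian channels under an average throughput condition, and they also allow delays, which are not considered here. For linear plants, moment thresholds over time-varying and Markov channels were established in \cite{mfdn,mcf,mf}.

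The thresholds below have the same form as those data-rate conditions, and no novelty is claimed for linear plants. What is new is that they follow from the Lyapunov data of \cite{hu}. For the almost sure threshold, the error function may be time-varying with arbitrary $\mathcal K_\infty$ bounds, the box may grow nonlinearly, and ISS is not needed.

The co-design result uses occupation measures \cite{altman}, slowly varying policies in the spirit of sample-path constrained decision processes \cite{rv}, and the eigenvalue approach to risk-sensitive control \cite{hm}. Its switch to a safe policy resembles backlog-dependent power control \cite{bg}.

\subsection{Contributions}
For the framework of Section~\ref{sec:system}, this paper proves the following.
\begin{itemize}
\item It gives the exact worst-case MATI for almost sure stability under any stationary policy (Theorem~\ref{thm:main}). The threshold does not involve $\zeta$, and the quadratic bounds required in \cite[Theorem 4.5]{hu} are removed.
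\item Under growth conditions weaker than those quadratic bounds, it gives the exact worst-case MATI for every moment. Without any growth condition, stability in expectation can fail for every interval (Proposition~\ref{prop:noase}), so the conclusion of \cite[Theorem 4.3]{hu} needs an additional hypothesis.
\item For communicating channel models, it solves the co-design problem by a linear program, with optimality among all history-dependent policies (Theorem~\ref{thm:codesign}). In \cite{hu} this problem is treated for stationary policies by a polynomial program and its conservative approximation.
\end{itemize}

Sections~\ref{sec:system} and~\ref{sec:problem} describe the model and the problems. Section~\ref{sec:main} states the results, Section~\ref{sec:num} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in Section~\ref{sec:app}.

\emph{Notations:} $|\cdot|$ is the maximum norm, $\|\cdot\|$ the induced matrix norm, $\rho(\cdot)$ the spectral radius, and $\mathbf 1$ the vector of ones. Euler's number is written $\ee$, to distinguish it from the error $e$. The letter $C$ denotes finite constants that may change from line to line.

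\section{System Framework}\label{sec:system}

\subsection{Nonlinear Plant and Remote Controller}
Between transmissions, the plant and the controller obey
\[
\dot x=f(x,u),\qquad \dot{\hat x}=f(\hat x,u),\qquad u=\kappa(\hat x),
\]
where $x,\hat x\in\R^n$, the maps $f,\kappa$ are locally Lipschitz, and $f(0,\kappa(0))=0$. Let $e=x-\hat x$, and let $\xi\ge0$ be the radius of a box centered at $\hat x$. The flow is
\begin{equation}\label{flow}
\dot x=\tilde f(x,e),\qquad \dot e=g_e(x,e),\qquad \dot\xi=g_\xi(\xi).
\end{equation}
Here $\tilde f(x,e)=f(x,\kappa(x-e))$, $g_e(x,e)=\tilde f(x,e)-\tilde f(x-e,0)$, and $g_\xi$ is locally Lipschitz. Write $\eb=(e,\xi)$, $\overline g=(g_e,g_\xi)$ and
\[
\C=\{(e,\xi):|e|\le\xi\}.
\]
On $\C$ one has $|\eb|=\xi$.

\subsection{Sensor and Transmitter}
The box must keep hold of the state. This requirement is part of the model in \cite[Section II-B]{hu}, although the proofs there make no use of it. It is formalized as follows.

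\begin{assumption}\label{ass:box}
The initial state lies in $\R^n\times\C$, and this set is forward invariant under \eqref{flow}.
\end{assumption}

Times $0=t_0<t_1<\cdots$ are \emph{$T$-admissible} if $t_{k+1}-t_k\le T$ and $t_k\to\infty$. At $t_k$, $k\ge1$, the channel offers a rate $R_k$ from a set $\mathcal R=\{r_1,\dots,r_{M_R}\}$ of nonnegative integers, counted in bits per coordinate.

For each rate $r_i$, the quantizer has a list of at most $2^{nr_i}$ closed cubes with centers $o_{i1},o_{i2},\dots$ and common radius $\nu_i$, whose union is $[-1,1]^n$. Comparing volumes gives $2^{-r_i}\le\nu_i\le1$. When $R_k=r_i$, the sensor sends the first $j$ with $|e-\xi o_{ij}|\le\nu_i\xi$, and $\eb$ jumps to
\begin{equation}\label{jump}
\overline J(\eb,r_i)=(e-\xi o_{ij},\ \nu_i\xi)\in\C .
\end{equation}
The state $x$ does not jump, and solutions are right-continuous. The quantizer of \cite{hu} is the uniform one, with $\nu_i=2^{-r_i}$.

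\subsection{Controlled External Environments \& SD-MC Models}
The environment has a state $s_k$ and an action $a_k$, and the transmitter has a power level $p_k$. All three range over finite sets. Put $z_k=(s_k,R_k)$ and $\act_k=(a_k,p_k)$. Then $z_k$ is a controlled Markov chain with kernel
\[
\mathsf P\big((s',r_i)\,|\,(s,r_j),(a,p)\big)=q(s'|s,a)\,P_{ij}(s,p),
\]
where $q$ and $P_{ij}$ are the environment and channel transition probabilities. The product form is not needed below.

A \emph{policy} $\mu$ chooses $\act_k$, possibly at random, from $(z_0,\act_0,\dots,z_k)$. It is \emph{stationary} if the law of $\act_k$ is a fixed function of $z_k$. In that case $P_\mu$ denotes the row-stochastic transition matrix of $z_k$. The model is \emph{communicating} if every state can be reached from every other with positive probability under some policy.

\section{Problem Formulation}\label{sec:problem}

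\begin{definition}[Stochastic Stability]\label{def:stab}
Fix a policy and $T>0$, and write $\Delta_0=|(x(0),\eb(0))|$.
\begin{itemize}
\item[\textbf{P}] The system is \emph{almost surely asymptotically stable} (ASAS) if the following holds for every $z_0$ with probability one. There is $\beta\in\mathcal{KL}$, depending on the realized rates, such that
\[
|(x(t),\eb(t))|\le\beta(\Delta_0,t),\qquad t\ge0,
\]
for all initial states and all $T$-admissible times.
\item[\textbf{E}] For $m>0$, the system is \emph{$m$-ASE} if there is $\beta\in\mathcal{KL}$ such that
\[
\E\sup_{t'\ge t}|x(t')|^m\le\beta(\Delta_0,t),\qquad t\ge0,
\]
for every $z_0$, all initial states and all, possibly random, $T$-admissible times.
\end{itemize}
\end{definition}

\begin{remark}
The case $m=1$ is a global form of the asymptotic stability in expectation of \cite{hu}, with the initial box included in $\Delta_0$. The negative results below refute even the weaker properties that $x(t)\to0$ almost surely, or that $\E|x(t)|^m\to0$.
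\end{remark}

\begin{problem}[Stability Problem]
Given a stationary policy and the constants in Assumption~\ref{ass:lyap} below, find all $T$ for which every system with these constants is stable.
\end{problem}

\begin{problem}[Co-design Problem]
Given $T$ and a cost $c(z,\act)$, minimize
\[
J(\mu,z_0)=\limsup_{k\to\infty}\frac1k\,\E\sum_{j=0}^{k-1}c(z_j,\act_j)
\]
over all policies under which every such system is stable.
\end{problem}

\section{Main Results}\label{sec:main}
Fix the rates and positive constants $L,\zeta,\lambda_1,\dots,\lambda_{M_R}$, with $\lambda_i<1$ for at least one $i$.

\begin{assumption}[{\cite[Assumption 4.1]{hu}, after \cite{ctn}}]\label{ass:lyap}
There are locally Lipschitz functions $V$ and $W(k,\cdot)$, a continuous $H\ge0$, a continuous positive definite $\varrho$, and $\underline\alpha_W,\overline\alpha_W,\underline\alpha_V,\overline\alpha_V\in\mathcal K_\infty$ such that, for all integers $k\ge0$, all $i$, $x\in\R^n$ and $\eb\in\C$,
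\begin{gather}
\underline\alpha_W(|\eb|)\le W(k,\eb)\le\overline\alpha_W(|\eb|),\label{W1}\\
W(k+1,\overline J(\eb,r_i))\le\lambda_iW(k,\eb),\label{W2}\\
\langle\nabla_{\eb}W(k,\eb),\overline g(x,\eb)\rangle\le LW(k,\eb)+H(x),\label{W3}\\
\underline\alpha_V(|x|)\le V(x)\le\overline\alpha_V(|x|),\label{V1}\\
\begin{aligned}
\langle\nabla V(x),\tilde f(x,e)\rangle\le{}&-\varrho(|x|)-\varrho(W(k,\eb))\\
&-H^2(x)+\zeta^2W^2(k,\eb).
\end{aligned}\label{V2}
\end{gather}
Inequality \eqref{W3} is required only for almost all $\eb$, and \eqref{V2} only for almost all $x$.
\end{assumption}

\begin{remark}
The term $\varrho(|x|)$ is printed with a plus sign in \cite{hu}; the minus sign is the one used in the proof there and in \cite{ctn}. Restricting the inequalities to $\C$ only weakens the assumption. Some restriction is also needed for a box quantizer: at $\xi=0$, $e\ne0$, no symbol changes $\eb$, and iterating \eqref{W2} with $\lambda_i<1$ would contradict \eqref{W1}.
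\end{remark}

Let $\Sigma$ be the class of all systems of Section~\ref{sec:system} that satisfy Assumptions~\ref{ass:box} and~\ref{ass:lyap} with the given constants. The dimension, plant, controller and quantizer are arbitrary. Let $\Sigma_g\subset\Sigma$ consist of those for which, in addition,
\begin{equation}\label{growth}
\underline\alpha_W,\overline\alpha_W\text{ are linear},\qquad |x|^2\le c_V(1+V(x))
\end{equation}
for some $c_V>0$. The hypotheses of \cite[Theorem 4.5]{hu} imply \eqref{growth}.

\subsection{Necessary and Sufficient Conditions for Stochastic Stability}
Put $\ell_i=\max\{0,-\ln\lambda_i\}$ and $\ell(z)=\ell_i$ for $z=(s,r_i)$. Let $\Lambda=\diag(\ee^{-\ell(z)})$. For a stationary policy $\mu$ and $m>0$, define
\begin{align}
T_0(\mu)&=\frac1L\min_{\pi}\sum_z\pi(z)\ell(z),\label{T0}\\
T_m(\mu)&=-\frac1{mL}\ln\rho(P_\mu\Lambda^m),\label{Tm}
\end{align}
where $\pi$ ranges over the invariant laws of $P_\mu$.

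\begin{theorem}\label{thm:main}
Let $\mu$ be stationary, and let $T>0$ and $m>0$.
\begin{enumerate}
\item If $T<T_0(\mu)$, every system in $\Sigma$ is ASAS. If $T\ge T_0(\mu)$ and $\Sigma\ne\emptyset$, some system in $\Sigma$ has $\limsup_t|x(t)|>0$ almost surely.
\item If $T<T_m(\mu)$, every system in $\Sigma_g$ is $m$-ASE. If $T\ge T_m(\mu)$ and $\Sigma_g\ne\emptyset$, some system in $\Sigma_g$ has $\limsup_t\E|x(t)|^m>0$.
\end{enumerate}
Both failures occur with $t_k=kT$, a suitable $z_0$, and arbitrarily small initial states.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:app}.
\end{IEEEproof}

\begin{remark}
Suppose $\lambda_i=2^{-\eta r_i}$ with $\eta\ge1$, as happens for $W=|\eb|^\eta$. Then the unstable system in part 1 can be taken with the uniform quantizer of \cite{hu}. The same holds in part 2 when $\eta=1$. For other constants it may use overlapping cubes, and exactness within the subclass of uniform quantizers is not claimed.
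\end{remark}

Sufficiency comes from a criterion that needs no Markov property. Define
\begin{equation}\label{SN}
S_k=kLT-\sum_{j=1}^k\ell(z_j),\quad N=\Big\lceil\sup_{k\ge0}\big(S_k+\sqrt k\big)\Big\rceil .
\end{equation}

\begin{proposition}\label{prop:path}
Consider any policy. If $N<\infty$ almost surely for every $z_0$, then every system in $\Sigma$ is ASAS. If $\E\ee^{mN}<\infty$ for every $z_0$, then every system in $\Sigma_g$ is $m$-ASE.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:app}.
\end{IEEEproof}

\begin{remark}
Freezing the plant state at the origin removes $H$ from \eqref{W3} and leaves the box radius unchanged. This shows that $\xi\to0$. That alone is not enough, because \eqref{V2} does not give ISS, and the arbitrary functions in \eqref{W1} hide all rates of convergence. Two further steps recover a rate for $\xi$ (Lemma~\ref{lem:rate}) and a power bound for $W$ (Lemma~\ref{lem:holder}). Together they make $W^2$ integrable along the true solution.
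\end{remark}

For comparison, let $\overline P_{ij}=\mathbb P\{R_{k+1}=r_i\,|\,R_k=r_j\}$ in the stationary regime. The bound of \cite[(17)--(18)]{hu} requires a number $\overline\lambda\in(0,1)$ with $\overline\lambda^2>\|\diag(\lambda_i^2)\overline P\|$. By \cite{ctn}, it equals the time $T_{\rm HT}$ that the solution of
\begin{equation}\label{ric}
\dot\phi=-2L\phi-\zeta(\phi^2+1)
\end{equation}
takes to go from $1/\overline\lambda$ to $\overline\lambda$.

\begin{proposition}\label{prop:compare}
Let $\mu$ be stationary with a unique invariant law. Rates of stationary probability zero are omitted from $\overline P$.
\begin{enumerate}
\item Whenever $T_{\rm HT}$ is defined, $T_0(\mu)>(1+\zeta/L)T_{\rm HT}$.
\item If $(1+\zeta/L)T>T_0(\mu)$, there is a linear hybrid system in variables $(x,e)$, without a box, that satisfies \eqref{W1}--\eqref{V2} with the same constants and diverges almost surely for $t_k=kT$.
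\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:app}.
\end{IEEEproof}

By part 2, no argument based on \eqref{W1}--\eqref{V2} alone can certify more than $T_0(\mu)/(1+\zeta/L)$. The next result explains why the moment statements are restricted to $\Sigma_g$.

\begin{proposition}\label{prop:noase}
Let the rates be independent, equal to $r_1=0$ with probability $q_0\in(0,1)$ and to $r_2\ge1$ otherwise. Let $\lambda_1=1$ and $2^{-r_2}\le\lambda_2<1$. Then $\Sigma$ contains a planar system with the uniform quantizer for which $\E|x(kT)|^m\to\infty$ under $t_k=kT$. This holds for all $T>0$ and $m>0$, from arbitrarily small initial states.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:app}.
\end{IEEEproof}

For $q_0=0.2$ and $\lambda_2=0.5$ the bound $T_{\rm HT}$ is positive. Hence the stability in expectation asserted in \cite[Theorem 4.3]{hu} does not hold on all of $\Sigma$. Almost sure stability does, and on a larger range of intervals.

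\subsection{Optimal Co-design of Control \& Power Policies: A Linear Program}
Let $\mathcal X$ be the polytope of probability vectors $X(z,\act)$ satisfying
\[
\sum_{\act}X(z',\act)=\sum_{z,\act}\mathsf P(z'|z,\act)X(z,\act)\quad\text{for all }z'.
\]
Write $\langle\varphi,X\rangle=\sum_{z,\act}\varphi(z,\act)X(z,\act)$, and define
\[
T_0^\star=\frac1L\max_{X\in\mathcal X}\langle\ell,X\rangle,\qquad T_m^\star=\max_dT_m(d),
\]
where $d$ ranges over the deterministic stationary policies. The co-design program is
\begin{equation}\label{LP}
J^\star=\min\{\langle c,X\rangle:\ X\in\mathcal X,\ \langle\ell,X\rangle\ge LT\}.
\end{equation}
A policy \emph{guarantees ASAS} if it makes every system in $\Sigma$ ASAS. It \emph{guarantees $m$-ASE} if it makes every system in $\Sigma_g$ $m$-ASE.

\begin{theorem}\label{thm:codesign}
Suppose that the model is communicating and $\Sigma\neq\emptyset$. For the statements on moments, suppose also that $\Sigma_g\ne\emptyset$.
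\begin{enumerate}
\item Some policy guarantees ASAS if and only if $T<T_0^\star$.
\item Some policy guarantees $m$-ASE if and only if $T<T_m^\star$. Equivalently, no probability vector $v$ satisfies the linear inequalities
\begin{equation}\label{cert}
v(z)\le\sum_{z'}\mathsf P(z'|z,\act)\,\ee^{m(LT-\ell(z'))}v(z')\quad\forall z,\act .
\end{equation}
\item Every policy with either guarantee has $J(\mu,z_0)\ge J^\star$ for all $z_0$.
\item If $T<T_0^\star$, one policy $\mu^\star$ has $J(\mu^\star,z_0)=J^\star$ for all $z_0$, guarantees ASAS, and guarantees $m$-ASE for every $m$ with $T<T_m^\star$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:app}.
\end{IEEEproof}

\begin{remark}
A moment requirement thus affects feasibility but not the optimal cost. The policy $\mu^\star$ observes $s_k$ and $R_k$, and it keeps track of $S_k$ and of elapsed time. It does not observe the plant. If the power and vehicle policies must use separate observations, then $J^\star$ is still a lower bound, but attainment is not claimed.
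\end{remark}

\section{Numerical Results}\label{sec:num}
The values in this section come from the formulas above, not from simulation.

\subsection{Stochastic Stability}
The batch reactor of \cite[Section V]{hu} is a linear plant with a stabilizing gain, $\dot e=Ae$ and $\dot\xi=\|A\|\xi$. The constants used there are $L=\|A\|=17.887$, $\zeta=26.5415$ and $(\lambda_1,\lambda_2)=(1,1/2)$. The rates $0$ and $2$ occur independently with probabilities $0.2$ and $0.8$. Taking $W=\xi$, $H=0$ and a small quadratic $V$ shows that the system lies in $\Sigma_g$, even with $\lambda_2=1/4$. Here
\[
T_0=-\frac{0.8\ln\lambda_2}{L},\qquad T_m=-\frac{\ln(0.2+0.8\lambda_2^m)}{mL}.
\]
In seconds, the thresholds are as follows.
\begin{center}
\begin{tabular}{c|c|ccc}
$\lambda_2$&$\sup T_{\rm HT}$&$T_2$&$T_1$&$T_0$\\\hline
$1/2$&0.0101&0.0256&0.0286&0.0310\\
$1/4$&0.0101&0.0388&0.0512&0.0620
\end{tabular}
\end{center}
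The value of $T_{\rm HT}$ reported in \cite{hu} is $0.0104$. In this linear example $\zeta$ could be reduced by rescaling $V$, but $T_{\rm HT}$ stays below $0.0257$ even as $\zeta\to0$. The value $0.0620$ is about six times the earlier bound, which is consistent with the gap of four to eight seen in the Monte Carlo study of \cite{hu}.

The class $\Sigma$ also contains loops that are not ISS and whose Lipschitz constants are far larger than $L$. Let $g_\xi$ be locally Lipschitz and positive on $(0,\infty)$, with $g_\xi(2\xi)=2g_\xi(\xi)$, and let $G$ be its odd extension. Take the uniform quantizer and
\[
f(x,u)=-\sat(u)+G(x-u),\qquad\kappa(\hat x)=\hat x .
\]
Then $\dot e=G(e)$, so Assumption~\ref{ass:box} holds. Put
\[
L=\frac{\ln2}{\int_1^2d\tau/g_\xi(\tau)},\qquad W=\exp\Big(L\int_1^\xi\frac{d\tau}{g_\xi(\tau)}\Big).
\]
This $W$ is Lipschitz, is comparable to $\xi$, and satisfies $W(2\xi)=2W(\xi)$ and $\dot W=LW$. With $V'(x)=\epsilon\sat(x)$ one has $\dot V\le\epsilon(-\frac12\sat^2(x)+C\xi^2)$. So Assumption~\ref{ass:lyap} holds for small $\epsilon$, with $H=0$ and $\lambda_i=2^{-r_i}$. A constant error with $G(e)>1$ makes $x$ unbounded, so the loop is not ISS. A narrow peak in $g_\xi$ makes the Lipschitz constant of $f$ arbitrarily large, while $L$ and $T_0$ hardly change.

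\subsection{Optimal Co-design Policy}
Take one environment state and two power levels. Low power costs $0$ and yields rate $0$. High power costs $1$ and yields rate $r$. Let $(\lambda_1,\lambda_2)=(1,2^{-r})$ and $LT<r\ln2$. By Theorem~\ref{thm:codesign}, all moments can be stabilized at the cost $J^\star=LT/(r\ln2)$.

Now let a stationary policy use high power with probability $h$ after rate $0$. Since $\rho(P_\mu\Lambda)\ge1-h$, it can guarantee $1$-ASE only if $h>1-\ee^{-LT}$. Its cost satisfies $J\ge(1-J)h$, and so $J\ge(1-\ee^{-LT})/2$. For fixed $LT$ and growing $r$, stationary policies are therefore more expensive by an unbounded factor.

\section{Conclusions}\label{sec:concl}
For a box-quantized loop with an exact plant model, the intervals guaranteed by the standard Lyapunov inequalities do not depend on the gain $\zeta$. Their exact worst-case limits are \eqref{T0} for almost sure stability and, under \eqref{growth}, \eqref{Tm} for moments. For communicating channel models, the co-design problem reduces to the linear program \eqref{LP}. Disturbances or model errors generally destroy Assumption~\ref{ass:box} for a box that shrinks to a point, and they are outside the scope of these results.

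\section{Appendices}\label{sec:app}
Two standard facts are used.

(F1) Let $\mathcal D$ be a closed convex cone with nonempty interior. Let $U$ be locally Lipschitz on $\mathcal D$, and let $F,\psi$ be continuous. Suppose that, for each $t$, $\langle\nabla U(y),F(t,y)\rangle\le\psi(t,y)$ for almost all $y\in\mathcal D$. Then
\[
U(y(t'))-U(y(t))\le\int_t^{t'}\psi(\tau,y(\tau))\,d\tau
\]
along every solution of $\dot y=F(t,y)$ in $\mathcal D$. Indeed, at interior points the inequality extends to all generalized gradients, since these are convex combinations of limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{clarke}. Apply this along $y(t)+\epsilon y^\circ$, with $y^\circ$ in the interior, integrate, and let $\epsilon\downarrow0$.

(F2) Let $\Gamma(\Delta,t)\ge0$ be finite, nondecreasing in $\Delta$ and nonincreasing in $t$. Suppose it tends to zero as $t\to\infty$ and as $\Delta\to0$. Then $\Gamma$ is bounded by a $\mathcal{KL}$ function. To obtain one, set $\Gamma(\Delta,t)=\Gamma(\Delta,0)$ for $t<0$, average over $[\Delta,2\Delta]\times[t-1,t]$, and add $\Delta\ee^{-t}$.

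The next three lemmas concern a fixed system in $\Sigma$. Let $\Phi_t$ be the flow of $\dot\xi=g_\xi(\xi)$.

\begin{lemma}\label{lem:gauge}
The flow $\Phi_t$ is forward complete and preserves both $\{0\}$ and $(0,\infty)$. There is a nondecreasing function $w$ with $\underline\alpha_W\le w\le\overline\alpha_W$ such that, for all $t\ge0$ and all $i$,
\begin{equation}\label{gauge}
w(\Phi_t(\xi))\le\ee^{Lt}w(\xi),\qquad w(\nu_i\xi)\le\ee^{-\ell_i}w(\xi).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Setting $\eb=0$ in \eqref{V2} gives $H^2(x)\le-\langle\nabla V(x),\tilde f(x,0)\rangle$ for almost all $x$. Since $\nabla V$ is locally bounded, $\tilde f(0,0)=0$ and $H$ is continuous, it follows that $H(0)=0$.

Consider the \emph{frozen system} $\dot{\eb}=\overline g(0,\eb)$, with the jumps \eqref{jump}. For each $\eb\in\C$, the solution of \eqref{flow} from $(0,\eb)$ remains in $\R^n\times\C$. Hence $\overline g(0,\eb)$ lies in the contingent cone of $\C$ at $\eb$. Nagumo's theorem \cite{aubin} says that a closed set with this property is forward invariant under a locally Lipschitz vector field. So the frozen flow preserves $\C$.

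By \eqref{W3}, (F1) and Gronwall's inequality, $W(k,\cdot)$ grows by a factor of at most $\ee^{Lt}$ along the frozen flow. By \eqref{W1}, that flow is therefore forward complete and fixes the origin. Its $\xi$-component is $\Phi_t$. Uniqueness of solutions gives the first assertion and shows that $\Phi_t$ is increasing.

Call a finite sequence $\sigma$ of flows and jumps a \emph{word}. Let $\Psi_\sigma$ be the corresponding composition of maps $\Phi_t$ and $\xi\mapsto\nu_i\xi$. Let $\Pi_\sigma$ be the product of the corresponding factors $\ee^{Lt}$ and $\lambda_i$. Running the frozen system through $\sigma$ from $(0,\xi)$ gives
\begin{equation}\label{word}
\underline\alpha_W(\Psi_\sigma(\xi))\le\Pi_\sigma\,\overline\alpha_W(\xi).
\end{equation}
As in the usual converse Lyapunov construction, put
\[
w(\xi)=\sup_\sigma\ \underline\alpha_W(\Psi_\sigma(\xi))/\Pi_\sigma .
\]
The empty word and \eqref{word} give the two bounds on $w$. Each $\Psi_\sigma$ is increasing, so $w$ is nondecreasing. Prefixing one operation to a word gives $w(\Phi_t(\xi))\le\ee^{Lt}w(\xi)$ and $w(\nu_i\xi)\le\lambda_iw(\xi)$. Monotonicity also gives $w(\nu_i\xi)\le w(\xi)$, which completes \eqref{gauge}.
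\end{IEEEproof}

For $t\in[t_k,t_{k+1})$, put $\vartheta(t)=Lt-\sum_{j=1}^k\ell(z_j)$. For $T$-admissible times, $\vartheta(t)\le S_k+LT$. Along every solution of the true system, Lemma~\ref{lem:gauge} gives
\begin{equation}\label{xi1}
\underline\alpha_W(\xi(t))\le\ee^{\vartheta(t)}\,\overline\alpha_W(\xi(0)).
\end{equation}
Let $b_i=-\ln\nu_i$. By \eqref{gauge}, $\ell_i>0$ implies $b_i>0$. Put $b=\min\{b_i:\ell_i>0\}$ and $\ell_{\max}=\max_i\ell_i$.

\begin{lemma}\label{lem:rate}
Whenever $\vartheta(t)<0$,
\begin{equation}\label{xi2}
\xi(t)\le\xi(0)\exp\Big(2b+\frac{b}{2\ell_{\max}}\vartheta(t)\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Assume $\xi(0)>0$, since otherwise $\xi\equiv0$. Let $\omega(y)=\ln w(\ee^y)$. The idea is to cap the increments of $\omega$ without losing \eqref{gauge}. Define
\[
\mathcal E=\bigcup_{j\in\mathbb Z}\big[\omega(jb)-\ell_{\max},\ \omega(jb)+\ell_{\max}\big].
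\]
Let $\chi$ be a primitive of the indicator function of $\mathcal E$, and set $\tilde\omega=\chi\circ\omega$.

The function $\chi$ is nondecreasing and $1$-Lipschitz. Hence $\tilde\omega(\ln\xi)$ increases by at most $L\tau$ during a flow of length $\tau$, and it does not increase at jumps.

Suppose $\ell_i>0$. The interval $[y-b_i,y]$ contains a point $jb$. So $[\omega(y-b_i),\omega(y)]$ contains $\omega(jb)$, and by \eqref{gauge} its length is at least $\ell_i$. It therefore has a subinterval of length $\ell_i\le\ell_{\max}$ containing $\omega(jb)$, and this subinterval lies in $\mathcal E$. Thus $\tilde\omega(y-b_i)\le\tilde\omega(y)-\ell_i$.

With $y_0=\ln\xi(0)$ and $y=\ln\xi(t)$, summing over flows and jumps gives
\[
\tilde\omega(y_0)-\tilde\omega(y)\ge-\vartheta(t)>0 .
\]
In particular $y<y_0$. Since $\omega$ is monotone, every point of $\mathcal E\cap[\omega(jb),\omega((j+1)b)]$ is within $\ell_{\max}$ of an endpoint of that interval. So $\tilde\omega$ increases by at most $2\ell_{\max}$ on each cell $[jb,(j+1)b]$. At most $(y_0-y)/b+2$ cells are needed to cover $[y,y_0]$. Hence
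\[
-\vartheta(t)\le2\ell_{\max}\big((y_0-y)/b+2\big),
\]
which is \eqref{xi2}.
\end{IEEEproof}

\begin{lemma}\label{lem:holder}
Fix $i$ with $\lambda_i<1$. For all $k\ge0$ and $|e|\le\xi\le1$,
\[
W(k,e,\xi)\le\overline\alpha_W(1)\max\big\{\lambda_i^k,\ \lambda_i^{-1}\xi^{\ell_i/b_i}\big\}.
\]
\end{lemma}
\begin{IEEEproof}
Assume $\xi>0$, and let $\overline W_k(\xi)=\max_{|e|\le\xi}W(k,e,\xi)$. If $|e'|\le\nu_i\xi$, then $(e'+\xi o_{i1},\xi)$ lies in $\C$, and \eqref{jump} maps it to $(e',\nu_i\xi)$. So the jump maps the old box onto the new one, and \eqref{W2} gives $\overline W_{k+1}(\nu_i\xi)\le\lambda_i\overline W_k(\xi)$. Iterating backwards,
\[
\overline W_k(\xi)\le\lambda_i^j\,\overline\alpha_W(\nu_i^{-j}\xi),\qquad0\le j\le k.
\]
Take $j=\min\{k,\lfloor\ln(1/\xi)/b_i\rfloor\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:path}]
Fix an integer $N\ge0$ and $\Delta>0$. Consider all solutions with $\Delta_0\le\Delta$, with $T$-admissible times, and with rates such that $S_k\le N-\sqrt k$ for all $k$. On $[t_k,t_{k+1})$ they satisfy $\vartheta(t)\le N+LT-\sqrt k$.

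Let $d_k(\Delta)$ be the supremum of $W^2(k,\eb(t))$ over these solutions and over all $t\in[t_k,t_{k+1})$ at which they are defined. By \eqref{W1} and \eqref{xi1}, $d_k(\Delta)$ is finite and decreases to zero as $\Delta\downarrow0$. By Lemmas~\ref{lem:rate} and~\ref{lem:holder}, $d_k(\Delta)=O(\ee^{-\delta\sqrt k})$ for some $\delta>0$. Therefore
\[
Q(\Delta,t)=\zeta^2T\sum_{k\ge\lfloor t/T\rfloor}d_k(\Delta)
\]
is finite, and it tends to zero as $t\to\infty$ and as $\Delta\to0$.

A time $t\in[t_k,t_{k+1})$ has $k\ge\lfloor t/T\rfloor$. So \eqref{V2} and (F1) give, for $t\le t'$,
\begin{equation}\label{energy}
V(x(t'))+\int_t^{t'}\!\varrho(|x|)\,d\tau\le V(x(t))+Q(\Delta,t).
\end{equation}
Put $B=\overline\alpha_V(\Delta)+Q(\Delta,0)$. Then $|x|\le\underline\alpha_V^{-1}(B)$, and this bound tends to zero with $\Delta$. Together with \eqref{xi1}, it shows that the solutions exist for all time.

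By \eqref{energy}, each interval $[t/2,t]$ contains a time $\tau$ with $\varrho(|x(\tau)|)\le2B/t$. Hence $|x(\tau)|\le\varepsilon(t)$, where
\[
\varepsilon(t)=\max\{y\in[0,\underline\alpha_V^{-1}(B)]:\varrho(y)\le2B/t\}.
\]
Since $\varrho$ is continuous and positive definite, $\varepsilon(t)\to0$. Applying \eqref{energy} from $\tau$ gives
\[
\sup_{t'\ge t}V(x(t'))\le\overline\alpha_V(\varepsilon(t))+Q(\Delta,t/2)\to0,
\]
uniformly over the solutions considered. The corresponding statements for $|\eb|=\xi$ follow from \eqref{xi1}. By (F2), there is $\beta_N\in\mathcal{KL}$ with $|(x(t),\eb(t))|\le\beta_N(\Delta_0,t)$. Using the random integer $N$ of \eqref{SN} proves the first claim.

Under \eqref{growth}, inequality \eqref{xi1} gives $d_k(\Delta)\le C\Delta^2\ee^{2N-2\sqrt k}$, with $C$ independent of $N$. Hence $|x|^2\le c_V(1+B)\le C_\Delta^2\ee^{2N}$, where $C_\Delta$ is nondecreasing in $\Delta$ and independent of $N$. It follows that
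\[
\E\sup_{t'\ge t}|x(t')|^m\le\E\min\{\beta_N(\Delta_0,t),\,C_{\Delta_0}\ee^N\}^m .
\]
If $\E\ee^{mN}<\infty$, dominated convergence shows that the right side satisfies the hypotheses of (F2). There are finitely many $z_0$, so the second claim follows.
\end{IEEEproof}

All necessity statements use the following system.

\begin{lemma}\label{lem:extremal}
If $\Sigma\ne\emptyset$, there are $\eta\ge1$ and a system in $\Sigma$ with this property: for $t_k=kT$ and $x(0)=e(0)=\xi(0)=\xi_0>0$,
\[
x(t_k)\ge\xi_0\ee^{S_k/\eta}\quad\text{for all }k.
\]
If $\Sigma_g\ne\emptyset$, the system can be taken in $\Sigma_g$ with $\eta=1$.
\end{lemma}
\begin{IEEEproof}
In any member of $\Sigma$, $r_i=0$ forces $\nu_i=1$, and then $\ell_i=0$ by \eqref{gauge}. So there is $\eta\ge1$ with $\ee^{-\ell_i/\eta}\ge2^{-r_i}$ for all $i$. In a member of $\Sigma_g$, applying \eqref{word} to repeated jumps gives $\lambda_i\ge\nu_i\ge2^{-r_i}$, so $\eta=1$ is allowed.

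Let $\gamma=L/\eta$, and take the scalar system
\[
f(x,u)=\gamma x+u,\quad\kappa(\hat x)=-(\gamma+1)\hat x,\quad g_\xi(\xi)=\gamma\xi .
\]
Use $\lceil1/\nu_i\rceil\le2^{r_i}$ intervals of radius $\nu_i=\ee^{-\ell_i/\eta}$ whose union is $[-1,1]$. Then $\dot e=\gamma e$ and $\dot x=-x+(\gamma+1)e$, and Assumption~\ref{ass:box} holds.

Put $W=\xi^\eta$, $H=0$ and $V=\epsilon|x|^{2\eta}$. Conditions \eqref{W1}--\eqref{V1} are immediate. Young's inequality gives
\[
\dot V\le\epsilon\big(-|x|^{2\eta}+(\gamma+1)^{2\eta}W^2\big).
\]
So \eqref{V2} holds with $\varrho(y)=\epsilon\min\{y^2,y^{2\eta}\}$ and $\epsilon=\zeta^2/(1+(\gamma+1)^{2\eta})$. For $\eta=1$, condition \eqref{growth} holds too.

Every interval of the quantizer that contains $1$ has center $1-\nu_i\ge0$. Thus flows and jumps both preserve the relations $e=\xi$ and $\hat x\ge0$. Consequently $x(t_k)\ge\xi(t_k)=\xi_0\ee^{S_k/\eta}$.
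\end{IEEEproof}

A martingale with bounded increments almost surely either converges to a finite limit or has upper limit $+\infty$ and lower limit $-\infty$ \cite[Theorem 4.3.1]{durrett}. By the Doob decomposition,
\begin{equation}\label{submart}
\limsup_kY_k>-\infty\quad\text{almost surely}
\end{equation}
for every submartingale $Y_k$ with bounded increments.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
1) The chain eventually enters a recurrent class. By the ergodic theorem, $S_k/k\to LT-\sum_z\pi(z)\ell(z)$ almost surely, where $\pi$ is the invariant law of that class. If $T<T_0(\mu)$, this limit is negative. Then $N<\infty$, and Proposition~\ref{prop:path} applies.

Let $T\ge T_0(\mu)$, and start in a recurrent class that attains the minimum in \eqref{T0}. On this class, the Poisson equation $\ell+P_\mu h-h=LT_0(\mu)\mathbf 1$ has a solution $h$. Then
\begin{equation}\label{Y}
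Y_k=kLT-\sum_{j=0}^{k-1}\ell(z_j)-h(z_k)
\end{equation}
is a submartingale with bounded increments, and $Y_k-S_k$ is bounded. Now \eqref{submart} and Lemma~\ref{lem:extremal} give $\limsup_kx(t_k)>0$ almost surely.

2) Put $G_\mu=\ee^{mLT}P_\mu\Lambda^m$. Then $\E\ee^{mS_k}=(G_\mu^k\mathbf 1)(z_0)$, and $T<T_m(\mu)$ is equivalent to $\rho(G_\mu)<1$. In that case
\begin{equation}\label{EN}
\E\ee^{mN}\le\ee^m\sum_{k\ge0}\ee^{m\sqrt k}\,\E\ee^{mS_k}
\end{equation}
is finite, and Proposition~\ref{prop:path} applies.

Otherwise $\max_z(G_\mu^k\mathbf 1)(z)=\|G_\mu^k\|\ge1$ for every $k$. So for some $z_0$, $\E\ee^{mS_k}\ge1$ for infinitely many $k$. Lemma~\ref{lem:extremal} gives $\limsup_k\E|x(t_k)|^m\ge\xi_0^m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:compare}]
1) Equation \eqref{ric} implies $\dot\phi\le-2(L+\zeta)\phi$. Hence $(L+\zeta)T_{\rm HT}\le\ln(1/\overline\lambda)$.

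The stationary law $\overline\pi$ of the rate satisfies $\overline P\overline\pi=\overline\pi$. Apply Jensen's inequality to an auxiliary stationary Markov chain with transition probabilities $\overline P_{ij}$. Since $\lambda_i\ge\ee^{-\ell_i}$,
\begin{align*}
\ee^{-2kLT_0(\mu)}&\le\mathbf 1^\top\big(\diag(\lambda_i^2)\overline P\big)^k\overline\pi\\
&\le M_R\|\diag(\lambda_i^2)\overline P\|^k .
\end{align*}
Taking $k$th roots and letting $k\to\infty$ gives $\ee^{-2LT_0(\mu)}<\overline\lambda^2$. Therefore $(L+\zeta)T_{\rm HT}<LT_0(\mu)$.

2) Choose $\theta\in(0,1)$ with $(L+\theta^3\zeta)T>LT_0(\mu)$, and then $M>(L+\zeta)/(1-\theta)$. Consider
\[
\dot x=-M(x-e),\quad\dot e=Le+\theta^2\zeta x,\quad e^+=\ee^{-\ell_i}e .
\]
Take $W=|e|$, $H=\theta^2\zeta|x|$ and $V=\theta^2\zeta^2x^2/M$. Then $\dot V\le\theta^2\zeta^2(e^2-x^2)$, so \eqref{W1}--\eqref{V2} hold with $\varrho(y)=\theta^2(1-\theta^2)\zeta^2y^2$.

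The sector $x\ge\theta e>0$ is preserved by jumps. It is also preserved by flows, because at $x=\theta e$,
\[
\dot x-\theta\dot e=\big(M(1-\theta)-\theta(L+\theta^3\zeta)\big)e>0 .
\]
In the sector, $\dot e\ge(L+\theta^3\zeta)e$. For solutions starting there, the ergodic theorem gives
\[
\liminf_k\tfrac1k\ln e(t_k)\ge(L+\theta^3\zeta)T-LT_0(\mu)>0
\]
almost surely. Hence $x\ge\theta e$ diverges.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:noase}]
In $\R^2$, take $f(x,u)=Lx+u$, $g_\xi(\xi)=L\xi$ and
\[
\kappa(\hat x)=-(L+1)\hat x+(\hat x_1\hat x_2,\,0).
\]
Then $\dot e=Le$, so Assumption~\ref{ass:box} holds. Conditions \eqref{W1}--\eqref{W3} hold with $W=|\eb|$ and $H=0$.

Put $\psi=|x_1|/\sqrt{1+x_1^2}$. From $\dot x=-x+(L+1)e+(\hat x_1\hat x_2,0)$ and $|e|\le\xi$,
\begin{align*}
\tfrac{d}{dt}\ln(1+x_1^2)&\le-2\psi^2+2(L+1)\psi\xi\\
&\qquad+(2\psi+\xi)(|x_2|+\xi)\\
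&\le-\psi^2+3x_2^2+C\xi^2,\\
\tfrac{d}{dt}x_2^2&\le-x_2^2+(L+1)^2\xi^2 .
\end{align*}
For small $\epsilon$, the function $V=\epsilon(\ln(1+x_1^2)+4x_2^2)$ therefore satisfies \eqref{V1} and \eqref{V2}, with $\varrho(y)=\epsilon y^2/(1+y^2)$. So the system lies in $\Sigma$.

Start from $x=e=(\xi_0,\xi_0)$ and $\xi=\xi_0>0$. With probability $q_0^{k-1}(1-q_0)$, the first nonzero rate occurs at $t_k$. On this event $\hat x(t_k)=(y_k,y_k)$, where $y_k=(1-2^{-r_2})\xi_0\ee^{kLT}$, and $e_1>0$. During the next interval, $\dot{\hat x}_2=-\hat x_2$ and $\dot{\hat x}_1=(\hat x_2-1)\hat x_1$. Hence
\begin{multline*}
\E|x(t_{k+1})|^m\ge q_0^{k-1}(1-q_0)\,y_k^m\\
\times\exp\big(m(1-\ee^{-T})y_k-mT\big).
\end{multline*}
Since $y_k$ grows exponentially, the right side tends to infinity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:codesign}]
\emph{Part 1.} Sufficiency is contained in part 4. For necessity, linear programming duality provides $h$ with
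\[
\ell(z)+\sum_{z'}\mathsf P(z'|z,\act)h(z')-h(z)\le LT_0^\star\quad\forall z,\act .
\]
If $T\ge T_0^\star$, the process \eqref{Y} is a submartingale under every policy. Then \eqref{submart} and Lemma~\ref{lem:extremal} exclude ASAS.

\emph{Part 2.} If $T<T_m^\star$, Theorem~\ref{thm:main} gives a policy that guarantees $m$-ASE.

Next suppose that $v$ satisfies \eqref{cert}. Then $v(z_k)\ee^{mS_k}$ is a submartingale under every policy. Starting from a state that maximizes $v$ gives $\E\ee^{mS_k}\ge1$ for all $k$. By Lemma~\ref{lem:extremal}, no policy guarantees $m$-ASE.

It remains to construct such a $v$ when $T\ge T_m^\star$. Let $F(v)(z)$ be the minimum over $\act$ of the right side of \eqref{cert}. For $\epsilon>0$, apply Brouwer's theorem to the normalization of $v\mapsto F(v)+\epsilon\mathbf 1$ on the simplex. This gives a strictly positive probability vector $v_\epsilon$ and a number $\rho_\epsilon$ with $F(v_\epsilon)+\epsilon\mathbf 1=\rho_\epsilon v_\epsilon$. The minimizing actions define a policy $d$ with $G_dv_\epsilon\le\rho_\epsilon v_\epsilon$, so $\rho_\epsilon\ge\rho(G_d)\ge1$. Any limit point $v$ of $v_\epsilon$ as $\epsilon\downarrow0$ satisfies $F(v)\ge v$, which is \eqref{cert}.

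\emph{Part 3.} If a policy guarantees ASAS, Lemma~\ref{lem:extremal} gives $S_k\to-\infty$ almost surely. As $S_k/k$ is bounded, Fatou's lemma gives $\limsup_k\E S_k/k\le0$. If it guarantees $m$-ASE, then $\E\ee^{mS_k}$ is bounded, and Jensen's inequality gives the same conclusion.

Every limit point of the expected state-action frequencies
\[
\frac1k\sum_{j<k}\mathbb P\{z_j=z,\ \act_j=\act\}
\]
lies in $\mathcal X$, since the balance equations hold up to $1/k$. By the preceding paragraph it also satisfies $\langle\ell,X\rangle\ge LT$. Its cost is therefore at least $J^\star$.

\emph{Part 4, the nominal policy.} Let $X^\star$ solve \eqref{LP}. The policy that picks actions uniformly is irreducible, so it has a strictly positive occupation measure. Mixing a small amount of this measure with a maximizer of $\langle\ell,X\rangle$ gives a strictly positive $X^\circ\in\mathcal X$ with $\langle\ell,X^\circ\rangle=LT+\delta$ for some $\delta>0$. For $j\ge1$, put
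\[
X_j=(1-\tfrac1j)X^\star+\tfrac1jX^\circ,\quad
\mu_j(\act|z)=\frac{X_j(z,\act)}{\sum_{\act'}X_j(z,\act')}.
\]
Each $\mu_j$ is irreducible and has occupation measure $X_j$. Also $\langle\ell,X_j\rangle\ge LT+\delta/j$.

For $\varphi\in\{\ell,c\}$, let $h_j^\varphi$ solve the Poisson equation for $\mu_j$. Thus, when $\mu_j$ is used at step $k$, the quantity
\[
\varphi(z_k,\act_k)-\langle\varphi,X_j\rangle+h_j^\varphi(z_{k+1})-h_j^\varphi(z_k)
\]
has zero mean given the history up to $z_k$. Choose a nondecreasing sequence $C_j\ge\max\{j,|h_j^\ell|,|h_j^c|\}$. Let $j(k)$ be the largest $j$ with $C_j\le k^{0.1}$, or $1$ if there is none. Then $j(k)$ is nondecreasing and tends to infinity. The \emph{nominal policy} uses $\mu_{j(k)}$ at step $k$.

The first $k$ martingale differences above are $O(k^{0.1})$. By Azuma's inequality and the Borel--Cantelli lemma, their sum is almost surely $O(k^{0.7})$. The $h$-terms telescope within each of at most $j(k)$ blocks, so they contribute $O(k^{0.2})$. Hence, almost surely and from every initial state,
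\[
\sum_{i<k}\varphi(z_i,\act_i)=\sum_{i<k}\langle\varphi,X_{j(i)}\rangle+O(k^{0.7}).
\]
The sample average cost therefore tends to $J^\star$, and
\begin{equation}\label{drift}
S_k\le-\delta k^{0.9}+O(k^{0.7}).
\end{equation}
If no $m>0$ has $T<T_m^\star$, take this policy as $\mu^\star$. Proposition~\ref{prop:path} and bounded convergence then finish the proof.

\emph{Part 4, the guard.} Now suppose that some $m>0$ has $T<T_m^\star$. For a stationary policy $d$,
\[
L(T-T_m(d))=\lim_k\frac1k\ln\max_{z_0}\big(\E\ee^{mS_k}\big)^{1/m},
\]
and this is nondecreasing in $m$. So the finitely many sets $\{m>0:T<T_m(d)\}$, for deterministic $d$, are nested. Fix a $d$ whose set is the largest. That set is $\{m>0:T<T_m^\star\}$.

Let $D_k=S_k+2\sqrt k$. By \eqref{drift}, there is $B>0$ such that the nominal policy has $\mathbb P\{\sup_kD_k\le B\}\ge1/2$ from every initial state. The policy $\mu^\star$ has two modes. It starts in guard mode and updates its mode before choosing $\act_k$.
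\begin{itemize}
\item In \emph{guard mode} it uses $d$. As soon as $D_k\le-B$, it enters nominal mode.
\item In \emph{nominal mode} it runs a fresh copy of the nominal policy, started from step $0$. As soon as $D_k>0$, it returns to guard mode.
\end{itemize}
This construction does not depend on $m$.

Fix $m$ with $T<T_m^\star$, so that $\rho(G_d)<1$. The vector $v=(I-G_d)^{-1}\mathbf 1$ satisfies $v\ge\mathbf 1$ and $G_dv=v-\mathbf 1\le(1-1/|v|)v$. Put $Z_k=v(z_k)\ee^{mD_k}$. Since $\sqrt{k+1}-\sqrt k\to0$, there are $\theta<1$ and $k_0$ such that
\[
\E[Z_{k+1}\,|\,\text{history up to }z_k]\le\theta Z_k
\]
whenever $k\ge k_0$ and step $k$ is in guard mode. In nominal mode $D_k\le0$, so $Z_{k+1}\le C$. Thus $\E Z_{k+1}\le\theta\,\E Z_k+C$ for $k\ge k_0$, and $\sup_k\E Z_k<\infty$. It follows that $\E\ee^{mS_k}\le C\ee^{-2m\sqrt k}$. By \eqref{EN}, $\E\ee^{mN}<\infty$. Proposition~\ref{prop:path} now gives both stability guarantees.

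It remains to compute the cost. In guard mode $Z_k\ge\ee^{-mB}$. So for $k\ge k_0$, the probability of being in guard mode at all of the steps $k,\dots,k+j$ is at most $\ee^{mB}\theta^j\E Z_k$. Every guard phase is therefore almost surely finite.

A nominal phase that begins at step $k$ has $D_k\le-B$, and
\[
D_{k+j}-D_k\le S_{k+j}-S_k+2\sqrt j .
\]
By the choice of $B$, it lasts forever with conditional probability at least $1/2$. Hence, almost surely, some nominal phase never ends.

For each of the countably many nominal phases, the event that it never ends and its average cost fails to tend to $J^\star$ has probability zero. So the sample average cost of $\mu^\star$ tends to $J^\star$ almost surely. Bounded convergence gives $J(\mu^\star,z_0)=J^\star$.
\end{IEEEproof}

\end{document}
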